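# Why Can One Communication Failure Ruin a Potential Game? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Game-theoretic control usually presumes that each agent can see the actions that affect its payoff. Brown, Borowski, and Marden proved that this presumption is fragile. For every $\epsilon>0$ there is a potential game in which one agent changes another's payoff by at most $\epsilon$, yet hiding the first agent from the second leaves at most an $\epsilon$ fraction of the long-run welfare. This holds for every rule that replaces the sorted list of possible payoffs by a number that rises when all entries rise. We give a short, self-contained proof, both for asynchronous best replies and for log-linear learning with vanishing noise. The game is given by a formula, and one inequality handles all such rules. A six-entry table proves the companion theorem for log-linear learning in identical-interest games.

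## I. Introduction

A group of autonomous agents can be steered toward a common objective by making them play a game. The designer chooses utilities for which the objective is a potential function [1], [2], and the agents revise their actions by a simple learning rule. Under log-linear learning with little noise, they spend most of their time at optimal states [3], [4]. The guarantee presumes that each agent can evaluate its utility, and hence that it knows what the others are doing.

What happens when one communication link fails? Brown, Borowski, and Marden [5] let Player 1 lose sight of Player 2, so that for each of her actions she knows only a list of possible payoffs. She condenses this list to a number using an *evaluator*, such as the minimum, mean, or maximum. Their main theorem [5, Theorem 5] exhibits potential games in which Player 2 barely affects Player 1's payoff, but every acceptable evaluator (Definition 2 below) leads best-reply learning to nearly worthless states. They obtain the same conclusion for log-linear learning, in potential games [5, Theorem 7] and in identical-interest games [5, Theorem 10].

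That line of work continues in [6], [7], and missing observations have since been studied in submodular and resource allocation games [8]–[10]. It was known earlier that small payoff errors can accumulate along best-reply paths [11], and that their effect can be bounded in terms of the size of the game [12]. The only proofs of the three theorems that we know are those of [5], and our comparisons refer to them. We did not have access to the texts of [6], [7].

The source of the trouble is visible in the following payoffs for Player 1, where $\delta>0$ is small.

| | Player 2 plays $0$ | Player 2 plays $1$ |
|---|:-:|:-:|
| **Player 1 plays $A$** | $4\delta$ | $-\delta$ |
| **Player 1 plays $B$** | $0$ | $5\delta$ |

Suppose that Player 2 always plays $0$. If Player 1 sees this, she chooses $A$. If not, she compares the sorted lists $(-\delta,4\delta)$ and $(0,5\delta)$. The second is larger in both entries, so she chooses $B$ and loses $4\delta$. This raises three questions:

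1. What is the simplest way to turn this small loss into a collapse?
2. Does a similar argument cover identical-interest games?
3. Which features of the resulting examples are necessary?

The contribution of this paper is a simpler proof of the three theorems of [5], with their hypotheses and conclusions intact. We keep the strategy of [5]: sorted lists mislead Player 1, a third player locks in each mistake, and the process repeats. There, the strategy is realized by four payoff tables with 42 entries in all, including a separate initial level. The nominal game is analyzed by induction over levels, and the game with the failed link by ranking four types of rows.

We instead take the two-player payoff $2\min\{x,z\}+\operatorname{sgn}(x-z)$ and let a two-action hidden player perturb it by $\pm5$. (Up to scale, this is the payoff formula of Basu's traveler's dilemma [13] with reward $1/2$, used here as a common payoff.) The nominal game then reaches its optimum from any state in at most three moves, and the whole analysis of evaluators is the inequality $4<5$.

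Section III treats potential games, where Theorem 4 gives [5, Theorems 5 and 7]. Section IV treats identical-interest games, where Theorem 6 gives [5, Theorem 10]. Section V, which the proofs of these theorems do not use, shows that for $\epsilon<1/3$ the best-reply result can be obtained neither with two players nor with identical interests. Proofs are collected in the Appendix.

## II. Model

The model and notation are those of [5].

### A. Games and welfare

A game $G$ has players $1,\dots,n$, finite action sets $\mathcal A_i$, and utilities $U_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Elements of $\mathcal A$ are called *states*. We write $a_{-i}$ for the actions of all players but $i$, and $a_{-12}$ for those of all players but 1 and 2.

A *best reply* of player $i$ at $a$ is a maximizer of $U_i(\cdot,a_{-i})$. A state is a *pure Nash equilibrium* if each player's action is a best reply, and a *strict equilibrium* if it is that player's only best reply. In a *best-reply path*, each step replaces one player's action by a best reply, possibly the same action.

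The welfare function $W:\mathcal A\to[0,1]$ has maximum value $1$. We call $G$ a *potential game* if $U_i-W$ is independent of $a_i$ for every $i$, and an *identical-interest game* if $U_i=W$ for every $i$.

### B. Learning and long-run behavior

At each time, one player, drawn uniformly at random, revises her action. In the *asynchronous best-reply process*, she picks a best reply uniformly at random. Let $\mathrm{ABR}(G)$ be the set of states in the recurrent classes of this Markov chain.

In *log-linear learning* with parameter $\beta>0$, she picks $a_i'$ with probability proportional to $e^{\beta U_i(a_i',a_{-i})}$. This chain has a unique stationary distribution $\pi^\beta$. The set $\mathrm{SS}(G)$ of *stochastically stable* states is the support of $\lim_{\beta\to\infty}\pi^\beta$.

We use one standard observation (compare [14]), whose proof is included for completeness.

**Lemma 1.** *If $a^*$ is a strict equilibrium of $G$ and every state has a best-reply path to $a^*$, then $\mathrm{ABR}(G)=\mathrm{SS}(G)=\{a^*\}$.*

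### C. Hidden actions and evaluators

When Player 2 is hidden, Player 1 knows only the numbers $U_1(a_1,a_2,a_{-12})$, $a_2\in\mathcal A_2$. Let $S(a_1,a_{-12})$ list them in nondecreasing order, with multiplicity. In both of our constructions the entries are distinct, so there the lists may equally be read as sets.

**Definition 2** ([5]). An *acceptable evaluator* is a real-valued function $f$ of sorted lists such that $f(s_1,\dots,s_k)>f(s_1',\dots,s_k')$ whenever $s_j>s_j'$ for every $j$.

The *reduced game* $G_f$ arises from the *nominal game* $G$ by giving Player 1 the proxy payoff $f(S(a_1,a_{-12}))$ in place of $U_1$. The other utilities and $W$ stay the same.

### D. Measuring the damage

For $\mathcal E\in\{\mathrm{ABR},\mathrm{SS}\}$, let

$$
Q^-_{\mathcal E}(G,f)=\frac{\max_{a\in\mathcal E(G_f)}W(a)}{\min_{a\in\mathcal E(G)}W(a)}. \tag{1}
$$

A small value means that every long-run state after the failure is much worse than every long-run state before it.

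## III. How little does it take to break a potential game?

The interesting failures are those in which the hidden player hardly matters to Player 1.

**Definition 3** ([5]). Player 2 is *$\epsilon$-inconsequential* to Player 1 if changing $a_2$ alone never changes $U_1$ by more than $\epsilon$.

Write $\mathcal G^{\rm PG}_\epsilon$ and $\mathcal G^{\rm II}_\epsilon$ for the potential games and the identical-interest games with this property.

**Theorem 4** (cf. [5, Theorems 5 and 7]). *For every $\epsilon>0$ there is a three-player game $G\in\mathcal G^{\rm PG}_\epsilon$, in which Player 2 has two actions, such that every acceptable evaluator $f$ satisfies*

$$
Q^-_{\rm ABR}(G,f)=Q^-_{\rm SS}(G,f)\le\epsilon .
$$

*Moreover, $G$ and $G_f$ each have exactly one pure Nash equilibrium. Its welfare is $1$ in $G$ and at most $\epsilon$ in $G_f$.*

In this game, Players 1 and 3 each name a number, and welfare is roughly proportional to the smaller one. Player 2 has a dominant action, and Player 3 copies Player 1. With full information, Player 1 does best by naming the largest number. Undercutting Player 3 by one step would cost her at most $4\delta$, however, and the device from the introduction makes every acceptable evaluator prescribe exactly that. The two players then follow each other down to zero.

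The classes $\mathcal G^{\rm PG}_\epsilon$ shrink as $\epsilon$ decreases, so the class-wide statements [5, Corollaries 6 and 8] follow at once.

**Corollary 5.** *For every $\epsilon>0$, every acceptable evaluator $f$, and $\mathcal E\in\{\mathrm{ABR},\mathrm{SS}\}$, we have $\inf_{G\in\mathcal G^{\rm PG}_\epsilon}Q^-_{\mathcal E}(G,f)=0$.*

## IV. In identical-interest games, a tie is enough

Lemma 1 asks only that a downward path exist. Player 1 therefore need not prefer to undercut, as long as she is indifferent to doing so. As observed in [5], such indifference can be forced even with identical interests, by giving two actions the same payoffs in opposite order.

**Theorem 6** (cf. [5, Theorem 10]). *For every $\epsilon>0$ there is a three-player game $G\in\mathcal G^{\rm II}_\epsilon$, in which Player 2 has two actions, such that every acceptable evaluator $f$ satisfies*

$$
Q^-_{\rm SS}(G,f)\le\epsilon .
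$$

The proof uses the same two moves as that of Theorem 4: Player 1 undercuts and Player 3 copies. Taking the infimum over games gives [5, Corollary 11].

## V. Can the examples be simplified further?

The game of Theorem 4 has a third player and a long descent. Both are unavoidable when $\epsilon$ is small.

**Proposition 7.** *Let $G\in\mathcal G^{\rm PG}_\epsilon$ and let $f$ be an acceptable evaluator. Each step of a best-reply path of $G_f$ lowers $W$ by at most $2\epsilon$. If $G$ has only two players, then $Q^-_{\rm ABR}(G,f)\ge1-2\epsilon$.*

Thus a best-reply path from welfare $1$ to welfare at most $\epsilon$ has at least $(1-\epsilon)/(2\epsilon)$ steps, in keeping with the size bound of [5, Theorem 13]. Also, Theorem 4 requires three players whenever $\epsilon<1/3$.

Could a single identical-interest game prove both theorems? The next result, which adapts the argument of [5, Proposition 9] from equilibria to recurrent classes, rules this out for $\epsilon<1$.

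**Proposition 8.** *If $G$ is an identical-interest game and $f$ is the maximum evaluator, then $Q^-_{\rm ABR}(G,f)\ge1$.*

## VI. Conclusions

The main theorem of [5] rests on two facts. A hidden player can make a slightly inferior action look best to every acceptable evaluator, and a player who copies that action makes the loss permanent. Each fact can be built into the payoffs by its own term, and then little remains to check. Like [5], we have considered only memoryless learning. Since the hidden player in Theorem 4 has a dominant action, that game may be a useful test case for rules that remember what was observed before the failure.

## APPENDIX: Proofs

### Proof of Lemma 1

In the best-reply process, $a^*$ is absorbing and can be reached from every state, so it is the only recurrent state. The only stationary distribution is therefore the point mass at $a^*$. As $\beta\to\infty$, the transition matrix of log-linear learning tends to that of the best-reply process. Hence every limit point of $\pi^\beta$ is stationary for the latter and equals that point mass. ∎

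### Proof of Theorem 4

*The game.* Fix an integer $N\ge6/\epsilon$ and put $\delta=1/(2N+12)$, so that $12\delta\le\epsilon$. Players 1, 2, and 3 choose $x\in\{0,\dots,N\}$, $y\in\{0,1\}$, and $z\in\{0,\dots,N\}$, respectively. Write $z^-=\max\{z-1,0\}$, and let

$$
V(x,z)=\begin{cases}2x-1&\text{if }x<z,\\ 2z&\text{if }x=z,\\ 2z+1&\text{if }x>z,\end{cases}
\qquad\quad
s(x,z)=\begin{cases}+1&\text{if }x=z^-,\\ -1&\text{otherwise.}\end{cases}
$$

Define

$$
U_1=\delta\,(V+5sy),\qquad\quad U_2=U_3=W=U_1+\delta\,(12-6y).
$$

The quantity $W/\delta$ equals $V+12$ at $y=0$, and is smaller by $1$ or $11$ at $y=1$. Since $-1\le V\le2N$, the function $W$ takes values in $[0,1]$, with

$$
W(N,0,N)=1,\qquad W(0,0,0)=12\delta. \tag{2}
$$

The difference $U_1-W$ is independent of $x$, and changing $y$ changes $U_1$ by $5\delta\le\epsilon$. Thus $G\in\mathcal G^{\rm PG}_\epsilon$.

*Best replies.* Let $f$ be any acceptable evaluator.

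**(a)** In both games, Player 2's only best reply is $y=0$, because $W$ is smaller at $y=1$.

**(b)** In both games, Player 3's only best reply when $y=0$ is $z=x$. Indeed, $V(x,x)=2x$, while $V(x,z)\le2x-1$ for $z\ne x$.

**(c)** In $G$, the action $x=N$ is a best reply of Player 1 when $y=0$, because $V$ is nondecreasing in $x$. If also $z=N$, it is her only best reply.

**(d)** In $G_f$, Player 1's only best reply is $z^-$. To see this, take $x\neq z^-$ and put $v=V(z^-,z)$ and $v'=V(x,z)$. Then $v\ge2z-3$ and $v'\le2z+1$, so $v'-v\le4<5$. Hence the sorted list $S(z^-,z)=\delta\cdot(v,\,v+5)$ exceeds $S(x,z)=\delta\cdot(v'-5,\,v')$ in both entries.

*Long-run states.* By (a)–(d), every state starts the following best-reply paths, where each arrow is labeled by the player who moves:

$$
\begin{aligned}
\text{in }G:&\quad (x,y,z)\xrightarrow{2}(x,0,z)\xrightarrow{1}(N,0,z)\xrightarrow{3}(N,0,N),\\
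\text{in }G_f:&\quad (x,y,z)\xrightarrow{2}(x,0,z)\xrightarrow{1}(z^-,0,z)\xrightarrow{3}(z^-,0,z^-).
\end{aligned}
$$

Repeating the last two moves in $G_f$ leads to $(0,0,0)$. Again by (a)–(d), the state $(N,0,N)$ is a strict equilibrium of $G$, and $(0,0,0)$ is a strict equilibrium of $G_f$. Lemma 1 and (2) give

$$
Q^-_{\rm ABR}(G,f)=Q^-_{\rm SS}(G,f)=12\delta\le\epsilon.
$$

For the last assertion, (a) and (b) show that a pure equilibrium of either game has the form $(z,0,z)$. In $G$ it must have $z=N$, since otherwise $V(z+1,z)>V(z,z)$. In $G_f$ it must have $z=z^-$, that is, $z=0$. ∎

### Proof of Theorem 6

Fix an integer $N\ge3/\epsilon$ and put $\delta=1/(N+2)$. Players 1, 2, and 3 choose $x\in\{1,\dots,N\}$, $y\in\{0,1\}$, and $z\in\{1,\dots,N\}$. Their common payoff $W$ is $\delta$ times the entry in the following table.

| | $y=0$ | $y=1$ |
|---|:-:|:-:|
| $x=z$ | $z+2$ | $z$ |
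| $x=z-1$ | $z$ | $z+2$ |
| otherwise | $1$ | $0$ |

The function $W$ is nonnegative with maximum $1$, and changing $y$ changes it by at most $2\delta\le\epsilon$. Thus $G\in\mathcal G^{\rm II}_\epsilon$.

Let $f$ be an acceptable evaluator. The first two rows have the same sorted list $(z,z+2)$, which exceeds $(0,1)$ in both entries. So Player 1's best replies in $G_f$ are exactly $z$ and, if $z>1$, also $z-1$. When $x=z$, Player 2's only best reply is $y=0$. When $y=0$, Player 3's only best reply is $z=x$, which gives the entry $x+2$ while every other choice gives $x+1$ or $1$.

It follows that $(1,0,1)$ is a strict equilibrium of $G_f$. Every state leads to it by the moves

$$
(x,y,z)\xrightarrow{1}(z,y,z)\xrightarrow{2}(z,0,z),
$$

followed, as long as $z>1$, by

$$
(z,0,z)\xrightarrow{1}(z-1,0,z)\xrightarrow{3}(z-1,0,z-1).
$$

By Lemma 1, $\mathrm{SS}(G_f)=\{(1,0,1)\}$, and this state has welfare $3\delta$.

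In the nominal game, $\pi^\beta(a)$ is proportional to $e^{\beta W(a)}$, as is well known [3], [4]. Indeed, if $a\ne a'$ differ only in player $i$'s action, then

$$
e^{\beta W(a)}\Pr[a\to a']=\frac{e^{\beta W(a)}\,e^{\beta W(a')}}{3\sum_{b\in\mathcal A_i}e^{\beta W(b,a_{-i})}}
$$

is symmetric in $a$ and $a'$, which is detailed balance. Letting $\beta\to\infty$ shows that every state of $\mathrm{SS}(G)$ has welfare $1$. Hence $Q^-_{\rm SS}(G,f)=3\delta\le\epsilon$. ∎

### Proof of Proposition 7

Let $x$ be a best reply of Player 1 in $G_f$ at $a$, let $x'$ be any action of hers, and let $S,S'$ be their lists. Then $\max S\ge\min S'$, since otherwise $f(S')>f(S)$. Entries of the same list differ by at most $\epsilon$, so $U_1(x,a_{-1})\ge U_1(x',a_{-1})-2\epsilon$. As $G$ is a potential game,

$$
W(x,a_{-1})\ge W(x',a_{-1})-2\epsilon. \tag{3}
$$

Best replies of the other players never lower $W$, so the first claim follows.

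Next, the denominator of $Q^-_{\rm ABR}$ is positive for every potential game. Best replies never lower $W$, so $W$ is constant on each recurrent class of $G$. If the constant were $0$, every unilateral deviation from a state of the class would be a best reply. The class would then be all of $\mathcal A$, contradicting $\max W=1$.

Now let $n=2$ and $W(x^*,y^*)=1$. Player 1's best replies in $G_f$ do not depend on the state. Let $x$ be one of them, and let $y$ be a best reply of Player 2 to $x$. The state $(x,y)$ can be reached from every state, so it lies in $\mathrm{ABR}(G_f)$. By (3),

$$
W(x,y)\ge W(x,y^*)\ge1-2\epsilon.
$$

The denominator in (1) lies in $(0,1]$, so the second claim follows. ∎

### Proof of Proposition 8

Let $R$ be a recurrent class of $G_f$, let $m$ be the maximum of $W$ on $R$, and let $R^*\subseteq R$ be the set where it is attained. Take $a\in R^*$. Player 1's largest proxy payoff at $a$ is

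$$
M=\max_{b_1,b_2}W(b_1,b_2,a_{-12})\ge m.
$$

In $G_f$, best replies by Player 1 and then Player 2 lead from $a$ to a state of welfare $M$. That state lies in $R$, so $M=m$.

Consider any best-reply step $a\to a'$ of the nominal game. It satisfies $W(a')\ge m$. It is also a best-reply step of $G_f$: this is immediate unless Player 1 moves, and in that case her new proxy payoff is at least $W(a')\ge M$. Hence $a'\in R^*$.

The best-reply process of $G$ thus cannot leave $R^*$, so $R^*$ contains a recurrent class of $G$. The numerator in (1) is therefore at least $m$. The denominator is at most $m$, and it is positive as shown in the preceding proof. ∎
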